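# Locally Designed Distributed Observers for Discrete-Time LTI Systems: A Jordan Form Criterion and the Cost of Locality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the nodes of a sensor network can design a linear time-invariant (LTI) distributed observer for a discrete-time LTI plant without knowing each other's output matrices. The plant and the graph are common knowledge, the nodes communicate once per step, and the local observers may have any order. On a strongly connected graph with at least two nodes, a design that works for all jointly detectable sensors exists if and only if every eigenvalue of modulus greater than one has a single Jordan miniblock. If the spectral radius is at most one, observers of the same order as the plant suffice. If the criterion fails, a shared lower bound $\gamma$ on an observability margin restores solvability. For a fixed plant and graph, the least order is then at least logarithmic and at most polylogarithmic in $1/\gamma$.

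We also quantify the cost of local design for exponentially unstable plants. Let $\tau$ be the length of the shortest closed walk through all nodes. Every local design that works for all sensor placements has worst-case noise gain at least $e^{c\tau}$. If it is of Luenberger type, its total order is at least $c\tau$. For scalar plants both bounds are tight up to the constant $c>0$. For a scalar plant whose pole has modulus at least 21, one state per node suffices if and only if the graph is Hamiltonian.

---

In distributed state estimation, each node of a network measures part of the state of a plant and reconstructs the rest by communicating with its neighbors. The resulting observers run in a distributed way, but their design usually relies on information about all the sensors. Replacing one sensor may therefore force the whole network to be retuned.

Park and Martins (2017) and Wang and Morse (2018) reduce the design to a decentralized control problem involving all the output matrices. Mitra and Sundaram (2018) avoid state augmentation through a decomposition that is built from the output matrices in a preliminary phase. In continuous time, Kim et al. (2016) and Han et al. (2019) use a sufficiently large coupling gain, which Kim et al. (2020) tune adaptively. In discrete time, Wang et al. (2019, 2024) replace high gain by a globally chosen number of communication rounds per step. Zhao et al. (2026) review the trade-offs among discrete-time schemes.

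Gao and Yang (2025) and Fattore et al. (2026) use the Jordan form to obtain observers with one round per step. In the latter paper, which is our starting point, each node chooses its coordinates and Luenberger gain by itself. One coupling gain per Jordan miniblock must still be computed globally, as the authors point out in their conclusions. They also weaken their solvability conditions by augmenting the observers. This raises two questions. Can the global step be removed, if any amount of augmentation is allowed? If so, at what cost?

We answer these questions for LTI observers in which node $i$ chooses its matrices as an arbitrary function of the plant, the graph and its own output matrix. Langbort and Delvenne (2010) studied a restriction of this kind in optimal control. Call an eigenvalue *expansive* if its modulus exceeds one. For a strongly connected graph with at least two nodes, there are three cases.

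1. If no eigenvalue is expansive, a non-augmented local design works for all jointly detectable sensors. Each node needs only its own incoming weights (Theorem 1).
2. If there are expansive eigenvalues, each with one Jordan miniblock, a local design still exists, and it uses a closed walk through the graph (Theorem 2).
3. Otherwise, no local design of any order works for all jointly detectable sensors (Theorem 2). Sharing one number $\gamma$ removes the obstruction, but the order must grow at least as $\log(1/\gamma)$ (Theorem 3).

When an expansive eigenvalue is present, the shortest closed walk through all nodes also gives lower bounds on the noise gain and, for designs of Luenberger type, on the order (Theorems 4 and 5). We are not aware of earlier existence criteria or lower bounds for this class of designs.

Section 1 defines local designs, and Section 2 constructs the projectors used throughout. Sections 3–5 treat the three cases, and Section 6 compares them with earlier work. Section 7 studies on/off sensors, Section 8 gives an example, and Section 9 concludes. Three technical lemmas are proved in the Appendix.

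**Notation.** We write $[h,k]=\{h,\dots,k\}$. The $j$th canonical vector is $\mathbf e_j$, and $\mathbf 1$ is the all-ones vector. The spectral radius of $M$ is $\rho(M)$, and $M$ is *Schur* if $\rho(M)<1$. A *Jordan miniblock* is an elementary Jordan block, so the number of miniblocks of an eigenvalue is its geometric multiplicity. Real spaces are complexified when eigenvectors are considered.

The digraph $\mathcal G$ has nodes $[1,N]$ and a nonnegative adjacency matrix $\mathcal A$ with zero diagonal. Node $i$ receives from $\mathcal N_i=\{j:[\mathcal A]_{ij}>0\}$ and has in-degree $d_i=\sum_j[\mathcal A]_{ij}$. The Laplacian is $\mathcal L=\mathrm{diag}\{d_i\}-\mathcal A$. A *source component* is a strongly connected component with no incoming edge. A *tour* is a closed directed walk that visits every node, and $\tau$ is the least length of a tour. Thus $\tau\ge N$, with equality exactly when $\mathcal G$ is Hamiltonian.

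## 1. Problem set-up

The plant and its sensors are

$$x(t+1)=Ax(t)+Bu(t),\qquad y_i(t)=C_ix(t),\quad i\in[1,N],\tag{1}$$

where $x(t)\in\mathbb R^n$ and all nodes know $u$. Without loss of generality, $A=\mathrm{diag}\{A_-,A_+\}$ is in real Jordan form, and $A_+$ collects the expansive eigenvalues. Accordingly $\mathbb R^n=X_-\oplus X_+$, with coordinate projectors $Q_-,Q_+$ and $n_+=\dim X_+$. The sensors are *jointly detectable* if $(A,C)$ is detectable, where $C=\mathrm{col}\{C_i\}$. Except in Theorem 1, we assume the following.

**Assumption 1.** The graph $\mathcal G$ is strongly connected and $N\ge2$.

Node $i$ runs an LTI system

$$\xi_i(t+1)=F_i\xi_i(t)+\sum_{j\in\mathcal N_i}F_{ij}\bar\xi_j(t)+L_iy_i(t)+G_iu(t),\qquad \hat x_i(t)=H_i\xi_i(t).\tag{2}$$

Here $\xi_i\in\mathbb R^{m_i}$, and the message $\bar\xi_j$ consists of the first $q_j$ entries of $\xi_j$. The estimation error is $e_i=x-\hat x_i$.

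Given $(A,B,\mathcal G)$, a **local design** consists of the message lengths $q_j$ and, for each node, a map

$$C_i\longmapsto\big(m_i,F_i,\{F_{ij}\},L_i,G_i,H_i\big),\qquad m_i\ge q_i.$$

Its **order** is $m=\sum_i\sup_{C_i}m_i$, which may be infinite.

**Remark 1.** These maps need not be continuous, and they may differ from node to node. Any linear function of the local state can be transmitted by including it in that state.

Stacking (2) gives $\xi(t+1)=E\xi(t)+LCx(t)+Gu(t)$, with $L=\mathrm{diag}\{L_i\}$. A design **succeeds** on $(C_1,\dots,C_N)$ if $E$ is Schur and every $e_i(t)\to0$, for all inputs and initial conditions. It is **universal** if it succeeds on all jointly detectable sensors.

Our lower bounds rest on two facts. First, if the orders $m_i$ are bounded, we can make them constant by adding unused states with zero dynamics. Then:

> **(R)** The $i$th block row of $E$ depends only on $C_i$, and its $j$th block is zero unless $j\in\mathcal N_i\cup\{i\}$.

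Second, suppose the design succeeds and $Av=\lambda v$ with $|\lambda|>1$. Then $x(t)=\lambda^tv$ and $\xi(t)=\lambda^t(\lambda I-E)^{-1}LCv$ form a trajectory with $u=0$. Its errors tend to zero, so

$$H_i\big[(\lambda I-E)^{-1}LCv\big]_i=v,\qquad i\in[1,N].\tag{3}$$

| Symbol | Meaning |
|---|---|
| $X_+$, $X_-$ | Expansive and non-expansive subspaces of $A$ |
| $U_i$ | Unobservable subspace of $(A,C_i)$ |
| $\Pi_i$, $P_i$ | Projector onto $U_i$, and $I-\Pi_i$ |
| $P$ | Average of the $P_i$, restricted to $X_+$ |
| $E$, $m$ | State matrix and order of the whole observer |
| $\tau$ | Length of a shortest tour |

*Table 1. Recurring symbols.*

## 2. Preliminary construction of the local projectors

Since $U_i$ is $A$-invariant, it equals $(U_i\cap X_-)\oplus(U_i\cap X_+)$. We define a projector $\Pi_i$ onto $U_i$ separately on $X_-$ and $X_+$, using only $(A,C_i)$.

**Step 1: The projector on $X_-$.** Let $\psi$ be the real monic polynomial whose roots are the distinct eigenvalues of $A_-$, each taken once. The subspaces $V_k=\ker\psi(A)^k$ increase from $V_0=\{0\}$ to $X_-$. On $\bar V_k=V_k/V_{k-1}$, the matrix $A$ induces a map $\bar A_k$ with $\psi(\bar A_k)=0$. Hence $\bar A_k$ is diagonalizable over $\mathbb C$. Declaring a real Jordan basis orthonormal gives an inner product on $\bar V_k$ in which $\|\bar A_k\|\le1$. All nodes use these inner products, which are chosen from $A$ alone.

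Let $\bar U_{i,k}$ be the image of $U_i\cap V_k$ in $\bar V_k$. Node $i$ picks a subspace $Z_{i,k}\subseteq V_k$ that is mapped isomorphically onto $\bar U_{i,k}^{\perp}$. By induction on $k$ and a dimension count,

$$V_k=(U_i\cap V_k)\oplus Z_{i,1}\oplus\dots\oplus Z_{i,k}.$$

On $X_-$, let $\Pi_i$ project onto $U_i\cap X_-$ along $\bigoplus_kZ_{i,k}$. Then $\Pi_i$ preserves each $V_k$, and it induces on $\bar V_k$ the orthogonal projector $\bar\Pi_{i,k}$ onto $\bar U_{i,k}$.

**Step 2: The projector on $X_+$.** On $X_+$, let $\Pi_i$ be the Euclidean orthogonal projector onto $U_i\cap X_+$. Set

$$P_i=I-\Pi_i,\qquad P=\frac1N\sum_{i=1}^NP_i\big|_{X_+}.$$

The **margin** of the sensors is the smallest eigenvalue of $P$. It is positive whenever they are jointly detectable.

**Step 3: The local estimator.** We have $P_iA\Pi_i=0$ and $C_i\Pi_i=0$, and the pair $(P_iA,C_i)$ is observable on $\mathrm{im}\,P_i$. Node $i$ can therefore choose $L_{i,d}=P_iL_{i,d}$ so that $P_iA-L_{i,d}C_i$ is nilpotent. It runs

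$$\begin{aligned}\hat x_i(t+1)&=A\big(P_i\hat x_i(t)+\Pi_iz_i(t)\big)+Bu(t)+L_{i,d}\big(y_i(t)-C_i\hat x_i(t)\big),\\ z_i(t)&=Q_-\Big(\hat x_i(t)+\frac1{1+d_i}\sum_{j\in\mathcal N_i}[\mathcal A]_{ij}\big(\hat x_j(t)-\hat x_i(t)\big)\Big)+z_i^+(t).\end{aligned}\tag{4}$$

The three strategies differ only in the signal $z_i^+\in X_+$. From (1) and (4),

$$e_i(t+1)=(A-L_{i,d}C_i)P_ie_i(t)+A\Pi_i\big(x(t)-z_i(t)\big).$$

Multiplying by $P_i$ gives $P_ie_i(t+1)=(P_iA-L_{i,d}C_i)P_ie_i(t)$. Thus, for $t\ge n$,

$$e_i(t)\in U_i,\qquad e_i(t+1)=A\Pi_i\big(x(t)-z_i(t)\big).\tag{5}$$

## 3. First strategy

The matrix $W=I-\mathrm{diag}\{(1+d_i)^{-1}\}\mathcal L$ is row stochastic, and $[W]_{ij}>0$ exactly when $j\in\mathcal N_i\cup\{i\}$. By (5), for $t\ge n$ and any choice of $z_i^+$,

$$Q_-e_i(t+1)=A\Pi_i\sum_j[W]_{ij}\,Q_-e_j(t).\tag{6}$$

When $\rho(A)\le1$, we take $z_i^+=0$, and (6) describes the whole error.

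**Theorem 1.** *Let $\mathcal G$ be any weighted digraph. If the sensors of each source component are jointly detectable, then (6) is asymptotically stable. If $\rho(A)\le1$, this condition is necessary and sufficient for (4) to succeed.*

*Proof.* The map in (6) preserves each $V_k^N$, so each of its eigenvalues belongs to the induced map on some $\bar V_k^N$. Suppose that $|\mu|\ge1$ and

$$\mu\epsilon_i=\bar A_k\bar\Pi_{i,k}\sum_j[W]_{ij}\epsilon_j,\qquad i\in[1,N],$$

with $\epsilon_i\in\bar V_k$ not all zero. At a node where $\|\epsilon_i\|$ is largest,

$$\|\epsilon_i\|\le\|\mu\epsilon_i\|\le\Big\|\bar\Pi_{i,k}\sum_j[W]_{ij}\epsilon_j\Big\|\le\Big\|\sum_j[W]_{ij}\epsilon_j\Big\|\le\|\epsilon_i\|.$$

Equality holds throughout. Strict convexity of the norm gives $\epsilon_j=\epsilon_i$ for all $j\in\mathcal N_i$. It follows that $\epsilon_i\in\bar U_{i,k}$ and $\bar A_k\epsilon_i=\mu\epsilon_i$.

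The same argument applies to the neighbors of $i$, and so to every node that can reach $i$. These nodes include a source component $\mathcal S$. Hence $\epsilon_i\in\bar U_{j,k}$ for all $j\in\mathcal S$.

Now $\psi(A)^{k-1}$ induces an injective map $\bar V_k\to V_1$ that intertwines $\bar A_k$ with $A$ and sends $\bar U_{j,k}$ into $U_j$. The image of $\epsilon_i$ is therefore an eigenvector of $A$ for $\mu$ that lies in $\bigcap_{j\in\mathcal S}U_j$. This contradicts detectability.

If $\rho(A)\le1$, it follows that $e_i\to0$, and taking $x=0$ and $u=0$ shows that $E$ is Schur. Conversely, let $Av=\mu v$ with $|\mu|\ge1$, $v\ne0$ and $C_jv=0$ on a source component. Along $x(t)=\mu^tv$, the estimates in that component stay at zero if they start there, so (4) fails. ∎

## 4. Second strategy

For the expansive modes we pass an estimate along a tour, as in incremental algorithms (Lopes and Sayed, 2007). Fix a shortest tour $i_0,i_1,\dots,i_\tau=i_0$, with $i_{k-1}\in\mathcal N_{i_k}$. For each node $i$, *mark* one position $k\in[1,\tau]$ with $i_k=i$.

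Node $i_k$ holds a vector $\chi_k\in X_+$, and we write $\chi_0=\chi_\tau$.

- If $k$ is marked, then $\chi_k=Q_+\hat x_{i_k}$, and the node uses $z^+_{i_k}=\chi_{k-1}$ in (4).
- If $k$ is unmarked, then $\chi_k$ is an additional state, with $\chi_k(t+1)=A\chi_{k-1}(t)+Q_+Bu(t)$.

This is a local design of order $Nn+(\tau-N)n_+$. By (5), the errors $\varepsilon_k=Q_+x-\chi_k$ satisfy, for $t\ge n$,

$$\varepsilon_k(t+1)=\begin{cases}A\Pi_{i_k}\varepsilon_{k-1}(t),&k\text{ marked},\\ A\varepsilon_{k-1}(t),&k\text{ unmarked}.\end{cases}\tag{7}$$

The next theorem shows that this design is universal whenever any local design is.

**Theorem 2.** *Under Assumption 1, the following are equivalent.*

1. *A universal local design exists, of finite or infinite order.*
2. *Every expansive eigenvalue of $A$ has exactly one Jordan miniblock.*
3. *The second strategy is universal.*

*Proof.* The implication 3 ⇒ 1 is immediate.

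*2 ⇒ 3.* Under condition 2, every $A$-invariant subspace of $X_+$ is spanned by leading coordinate vectors of the real miniblocks. So each $\Pi_i|_{X_+}$ is diagonal and preserves every $U_j\cap X_+$, as does $A$.

In $\tau$ steps of (7), an error passes through every projector $\Pi_j$, and it remains in $U_j$ afterwards. It therefore ends in $X_+\cap\bigcap_jU_j$, which is zero by joint detectability. Thus all $\varepsilon_k$ vanish for $t\ge n+\tau$. Theorem 1 gives $Q_-e_i\to0$. Taking $x=0$ and $u=0$ shows that $E$ is Schur.

*1 ⇒ 2.* Suppose that an expansive eigenvalue $\lambda$ has two miniblocks, with standard eigenvectors $v_1,v_2$. For $a\in[0,1]$, let $v(a)=v_1+av_2$. Let $U(a)$ be the $A$-invariant subspace spanned by its real and imaginary parts, and let $C(a)$ be the orthogonal projector onto $U(a)^\perp$.

Give node 1 the sensor $C(a)$ and all other nodes the sensor $C(b)$. Call the resulting observer matrix $E_{ab}$. If $a\ne b$, then $U(a)\cap U(b)=\{0\}$, so a universal design succeeds. Moreover,

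$$C(b)v(b)=0,\qquad C(a)v(b)=(b-a)C(a)v_2.$$

Apply (3) at node 1 with $v=v(b)$, and multiply by a row vector $\phi$ with $\phi v_1=1$ and $\phi v_2=0$. This yields

$$(b-a)\,h_a(\lambda I-E_{ab})^{-1}\ell_a=1,\qquad a\ne b,\tag{8}$$

where $h_a=[\phi H_1\ \ 0]$ and $\ell_a=\mathrm{col}\{L_1C(a)v_2,0\}$.

There are only countably many vectors $(m_1,\dots,m_N)$. So one of them arises for uncountably many $a$ when every node is given $C(a)$. For each such $a$, form the tuple consisting of $a$ and all the matrices that the nodes assign to $C(a)$. These tuples form an uncountable subset of a Euclidean space, so one of them is not isolated.

Hence there are $a$ and $b_r\to a$, with $b_r\ne a$, such that $E_{ab_r}\to E_{aa}$. Each $E_{ab_r}$ is Schur, so $\rho(E_{aa})\le1<|\lambda|$, and $(\lambda I-E_{ab_r})^{-1}$ stays bounded. The left side of (8) then tends to zero, a contradiction. ∎

**Remark 2.** The proof of 1 ⇒ 2 also applies in continuous time, with Hurwitz in place of Schur and $\operatorname{Re}\lambda>0$ in place of $|\lambda|>1$. When such an eigenvalue has two miniblocks, a universal design must therefore go beyond fixed local gains, as the adaptive design of Kim et al. (2020) does.

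## 5. Third strategy

We now let the nodes share one number $\gamma>0$. A local design is **$\gamma$-universal** if it succeeds on all jointly detectable sensors with margin at least $\gamma$. Let $m^*(\gamma)$ be the least order of such a design.

The idea is to collect $P\varepsilon$ in one lap of the tour, where $\varepsilon$ is the error on $X_+$, and to apply an approximate inverse of $P$ in further laps. No node knows $P$, so this inverse must be a product of locally known matrices.

Extend the tour periodically. A **program** with $p$ laps and width $\omega$ is a sequence of matrices $M_1,\dots,M_{p\tau}$, each with at most $\omega$ rows and columns, such that $M_k$ depends on the sensors only through $P_{i_k}$. It *computes* the $n_+\times n_+$ matrix $K=M_{p\tau}\cdots M_1$. This is a variant of an algebraic branching program (Nisan, 1991).

Given a program, put $\bar k=(p+1)\tau$. Node $i_k$ holds $\chi_k\in X_+$ for $k\in[1,\bar k]$, and a vector $r_k$ for $k\in[1,\bar k-1]$. With $\chi_0=\chi_{\bar k}$ and $r_0=0$, the updates are

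$$\begin{aligned}
\chi_k(t+1)&=A\chi_{k-1}(t)+Q_+Bu(t),&&k<\bar k,\\
r_k(t+1)&=r_{k-1}(t)+J_k\big(Q_+\hat x_{i_k}(t)-\chi_{k-1}(t)\big),&&k\le\tau,\\
r_k(t+1)&=M_{k-\tau}\,r_{k-1}(t),&&\tau<k<\bar k,\\
\chi_{\bar k}(t+1)&=A\chi_{\bar k-1}(t)+Q_+Bu(t)+A_+^{\bar k}M_{p\tau}\,r_{\bar k-1}(t).
\end{aligned}$$

Here $J_k=N^{-1}P_{i_k}A_+^{1-k}$ if $k$ is marked, and $J_k=0$ otherwise. In (4), node $i$ uses $z_i^+=\chi_k$, where $k$ is its marked position.

Let $t\ge n$ and $\varepsilon(t)=Q_+x(t)-\chi_0(t)$. By (5), $Q_+e_i$ lies in $U_i\cap X_+$, which is invariant under $A_+^{-1}$. Hence $J_kQ_+\hat x_{i_k}=J_kQ_+x$. Also,

$$Q_+x(t+k)-\chi_k(t+k)=A_+^k\varepsilon(t),\qquad k<\bar k.$$

It follows that $r_\tau(t+\tau)=P\varepsilon(t)$, and therefore

$$\varepsilon(t+\bar k)=A_+^{\bar k}(I-KP)\,\varepsilon(t).$$

If $\varepsilon\to0$, then $Q_+x-\chi_k$, $r_k$ and $Q_+e_i$ all tend to zero. Together with Theorem 1, this shows that the design succeeds on jointly detectable sensors whenever

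$$I-KP=\epsilon I\quad\text{for a scalar }\epsilon\text{ with}\quad|\epsilon|\,\rho(A)^{(p+1)\tau}<1.\tag{9}$$

Its order is at most $Nn+(p+1)\tau(n_++\omega)$.

**Theorem 3.** *Let Assumption 1 hold, and let some expansive eigenvalue have at least two Jordan miniblocks. There are constants $c_1,c_2,\gamma_0>0$, depending only on $A$ and $\mathcal G$, such that*

$$c_1\log\frac1\gamma\ \le\ m^*(\gamma)\ \le\ \Big(\log\frac1\gamma\Big)^{c_2},\qquad0<\gamma\le\gamma_0.$$

*Proof.* Lemma A.2 gives, for each $d\ge1$, a program with $|\epsilon|\le(2/3)^d$ and width $O(p^2d^{n_+^2})$. Its number of laps $p=O(\log^{n_+}(1/\gamma))$ does not depend on $d$. Some $d=O(p)$ therefore satisfies (9), and the order is $O(p^{3+n_+^2})$. This proves the upper bound.

For the lower bound, use the sensors $C(a),C(b)$ from the proof of Theorem 2. All principal angles between $U(a)$ and $U(b)$ equal $\theta=|\arctan a-\arctan b|$, and $|a-b|/2\le\theta\le\pi/4$. The margin is thus at least

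$$\frac{1-\cos\theta}{N}\ge\frac{\theta^2}{3N}\ge\frac{(a-b)^2}{12N}.$$

Let $n_\gamma=\lfloor(12N\gamma)^{-1/2}\rfloor$. A $\gamma$-universal design of order $m$ makes $E_{ab}$ Schur and satisfies (8) for all distinct $a,b\in\{1/n_\gamma,2/n_\gamma,\dots,1\}$. By (R), Lemma A.1 applies and gives $n_\gamma\le\Lambda^m$, with $\Lambda$ depending only on $|\lambda|$. ∎

## 6. Comparisons

The first strategy has the structure used by Fattore et al. (2026): a Luenberger correction and a consensus term with the prescribed weights. It needs no global gain. It also dispenses with their Assumption 2, under which a permutation of Jordan coordinates puts each $(A,C_i)$ in detectability form. That assumption fails in every basis already for $A=I_2$ with three pairwise non-parallel scalar sensors.

Projected averaging, and its analysis through a maximum norm, are due to Mou et al. (2015) and were applied to observers by Wang et al. (2019). The addition here is Step 1 of Section 2, which makes one round sufficient even with nontrivial Jordan blocks on the unit circle.

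For an expansive eigenvalue and a connected undirected graph, the condition of Fattore et al. (2026) is $\mu_M/\mu_m<(|\lambda|+1)/(|\lambda|-1)$. Here $\mu_m$ and $\mu_M$ are the extreme eigenvalues of a grounded Laplacian. Suppose $N\ge3$ and the only sensor is at a node of least degree $d_{\min}$. Rayleigh quotients give $\mu_m\le d_{\min}/(N-1)$ and $\mu_M\ge d_{\min}$. Their schemes can thus cover all sensor placements only if $|\lambda|<N/(N-2)$. Our second and third strategies have no such limit. They do, however, require knowledge of the graph, and they treat the incoming edges separately.

Fattore et al. (2026) and Wang et al. (2019) both remark that continuous-time high-gain designs do not carry over to discrete time. Theorem 3 makes this precise. If an expansive eigenvalue has two miniblocks, no family of local designs of bounded order contains a $\gamma$-universal member for every $\gamma$.

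None of our lower bounds applies to schemes that exchange output matrices in a design phase, or to nonlinear schemes.

## 7. On/off sensor case

Local design has a cost even when each node measures everything or nothing. Let $C_i=s_iI$ with $s\in\{0,1\}^N$, and write $E(s)$ for the observer matrix and $|s|=\sum_is_i$. Each node has only two possible sensors, so we may assume (R). We repeatedly use the fact that $\sum_s(-1)^{|s|}f(s)=0$ whenever $f$ is independent of some $s_j$.

Let the measurements be $y_i=C_i(x+\eta_i)$. The **noise gain** $\mathcal M$ is the maximum over $s\ne0$ of the $H_\infty$ norm from $\mathrm{col}\{\eta_i\}$ to $\mathrm{col}\{\hat x_i\}$. The next proof adapts the symmetrization method used for polynomial approximations of the OR function (Minsky and Papert, 1969; Buhrman et al., 1999).

**Theorem 4.** *Let Assumption 1 hold, let $\lambda$ be an expansive eigenvalue, and put $\vartheta=(1+|\lambda|)^2/(4|\lambda|)>1$. Every local design that succeeds for all $s\ne0$ satisfies*

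$$\mathcal M\ge\max\big\{|\lambda|,\ \vartheta^N-1,\ 2^{-N}|\lambda|^{\tau/2}\big\}.$$

*In particular, $\mathcal M\ge e^{c\tau}$, where $c>0$ depends only on $|\lambda|$.*

*Proof.* Let $v$ be a unit eigenvector for $\lambda$, and put $\mathbf v=N^{-1/2}\mathbf 1\otimes v$ and $H=\mathrm{diag}\{H_i\}$. Define

$$\Phi(w;s)=\sum_{t\ge1}\varphi_t(s)w^t,\qquad\varphi_t(s)=\mathbf v^*HE(s)^{t-1}L\,\mathrm{diag}\{C_i\}\,\mathbf v.$$

Clearly $\Phi(w;0)\equiv0$. For $s\ne0$, the function $\Phi(\cdot\,;s)$ is analytic and bounded by $\mathcal M$ on the closed unit disc, and $\Phi(1/\lambda;s)=1$ by (3). The Schwarz lemma gives $\mathcal M\ge|\lambda|$.

By (R), $\varphi_t(s)$ is a sum over sequences of $t$ nodes in which each step follows an edge or stays in place. Each term depends only on the $s_j$ at the visited nodes. A sequence that visits every node has $t\ge N$ and can be closed with at most $N-1$ edges, so $\tau<2t$. Hence $\sum_s(-1)^{|s|}\Phi(w;s)$ vanishes at $w=0$ to order greater than $\tau/2$. It is bounded by $2^N\mathcal M$ and equals $-1$ at $w=1/\lambda$. The Schwarz lemma now gives $2^N\mathcal M\ge|\lambda|^{\tau/2}$.

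Next, set

$$f(w,q)=\sum_sq^{|s|}(1-q)^{N-|s|}\Phi(w;s).$$

The coefficient of $w^t$ has degree at most $t$ in $q$, because each term of $\varphi_t$ involves at most $t$ nodes. Therefore

$$g(\zeta)=f\Big(\frac{|\lambda|}{\lambda}\zeta,\ 1-\frac{(1+\zeta)^2}{4\zeta}\Big)$$

has a removable singularity at $0$ and is analytic on the closed disc. For $|\zeta|=1$, the second argument lies in $[0,1]$, so $|g(\zeta)|\le\mathcal M$. Since $f(1/\lambda,q)=1-(1-q)^N$, the maximum principle gives $\mathcal M\ge|g(1/|\lambda|)|=\vartheta^N-1$.

Finally, the three bounds imply

$$\log|\lambda|\le\log\mathcal M,\qquad N\log\vartheta\le\log(2\mathcal M),\qquad\tfrac\tau2\log|\lambda|\le N\log2+\log\mathcal M.$$

The first two bound $N$ by a multiple of $\log\mathcal M$, and the third then does the same for $\tau$. ∎

A local design is of **Luenberger type** if there are matrices $T_i$, depending only on $C_i$, such that $\xi_i(t)-T_ix(t)\to0$ whenever the design succeeds. In words, each node knows what its own state estimates. All three strategies are of this type.

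**Theorem 5.** *Under the hypotheses of Theorem 4, a design of Luenberger type has order $m\ge c\tau$, where $c>0$ depends only on $|\lambda|$. If $|\lambda|\ge21$, then $m\ge\tau$.*

*Proof.* We may assume $m<\infty$. Each node needs a state, so $m\ge N$. This settles $N=2$, where $\tau=2$. Let $N\ge3$.

Put $\xi(s)=\mathrm{col}\{T_i(s_i)v\}$. For $s\ne0$, the trajectory used in (3) gives

$$(\lambda I-E(s))\,\xi(s)=LCv,\qquad H_iT_iv=v.$$

In particular, $\xi(0)\ne0$. Fix $i$ and set $s_i=0$. By (R), the $i$th block of $(\lambda I-E(s))\xi(s)$ is an affine function of the other $s_j$. It vanishes at $\mathbf e_j$, $\mathbf e_k$ and $\mathbf e_j+\mathbf e_k$ for distinct $j,k\ne i$, so it vanishes at $0$. Thus $\lambda$ is an eigenvalue of $E(0)$.

For $s\ne0$ we have $|\operatorname{tr}E(s)^t|\le m$. By (R), this trace is a sum over closed sequences of $t$ steps, and each term depends only on the visited nodes. If $t<\tau$, such a sequence visits at most $\min\{t,N-1\}$ nodes. Fix a set of $\min\{t+1,N\}$ nodes. The alternating sum of the traces over the $s$ supported in this set is zero. Since $2^{t+1}-1\le3^t$, we obtain

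$$|\operatorname{tr}E(0)^t|\le m\min\{3^t,2^N\},\qquad1\le t<\tau.$$

As $N\le m$, Lemma A.3(ii) gives $m\ge c\tau$. If $m<\tau$, Lemma A.3(i) gives $|\lambda|<21$. ∎

**Corollary 6.** *Let $n=1$ and $A=\lambda$ with $|\lambda|>1$, and let Assumption 1 hold. The implied constants below depend only on $|\lambda|$.*

1. *The infimum of $\log\mathcal M$ over universal designs is $\Theta(\tau)$.*
2. *The least order of a universal design of Luenberger type is $\Theta(\tau)$. It equals $\tau$ if $|\lambda|\ge21$.*
3. *If $|\lambda|\ge21$, a universal design with one state per node exists if and only if $\mathcal G$ is Hamiltonian. For fixed such $\lambda$, deciding its existence is NP-complete.*

*Proof.* The second strategy has order $\tau$. With on/off sensors, the noise term in each of its estimates is $\lambda^k\eta_j(t-k)$ for one sensor $j$ and some $k\le\tau$. Hence $\mathcal M\le\sqrt N|\lambda|^\tau$. Theorems 4 and 5 now give items 1 and 2.

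A universal design with one state per node is automatically of Luenberger type, with $T_i=1/H_i$. So item 3 follows from item 2 and the NP-completeness of directed Hamiltonicity (Karp, 1972). ∎

**Remark 3.** If $s$ is known, forwarding along shortest paths from the sensors gives order $N$ and noise gain at most $\sqrt N|\lambda|^{D+1}$ for the scalar plant, where $D$ is the diameter. On the complete graph, locality thus raises the noise gain from $O(\sqrt N)$ to $e^{\Theta(N)}$.

The order can rise from $N$ to $\Theta(N^2)$. Take a directed path of $N/2$ nodes whose last node feeds $N/2$ further nodes, each of which feeds the first node of the path. Then $\tau=\frac N2(\frac N2+1)$.

## 8. Example

We show that the lower bound in Theorem 3 can be attained up to a constant factor. Let $A=\lambda I_2$ with $|\lambda|>1$, and let two nodes communicate with each other, so that $\tau=2$. We construct a program satisfying (9) for $\gamma\le1/2$.

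The first lap records the ranks of $P_1$ and $P_2$, using the automaton encoding of Lemma A.2. If one rank is two, the other node knows $P$ and applies $P^{-1}$ in the second lap. Otherwise, joint detectability forces $P_i$ to project onto a line spanned by some $(\cos\alpha_i,\sin\alpha_i)^\top$. With $\theta=\alpha_1-\alpha_2$, we have $\det P=\frac14\sin^2\theta$, and a margin of at least $\gamma$ implies $\sin^2\theta\ge2\gamma$.

Let $k=\lceil\log_2(1/\gamma)\rceil$ and $c_j=\cos^2(2^j\theta)$. The double-angle formula gives

$$1-c_j=\sin^2\theta\prod_{l=0}^{j-1}(4c_l).$$

Taking $j=k$ shows that $\prod_{j<k}c_j\le2^{-k}$. Fix an integer $d>8\log_2|\lambda|$, and put $\epsilon=\prod_{j<k}c_j^d\le2^{-kd}$. By telescoping,

$$K:=\frac{1-\epsilon}{\det P}\operatorname{adj}P=4\operatorname{adj}P\ \sum_{j=0}^{k-1}\big(1+c_j+\dots+c_j^{d-1}\big)\prod_{l=0}^{j-1}\big(4c_l^{d+1}\big).$$

Since $\operatorname{adj}P$ is linear in $P$, one lap maps a vector $r$ to the pair $(f,g)=(4(\operatorname{adj}P)r,0)$. The $k$ updates

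$$(f,g)\longmapsto\big(4c_j^{d+1}f,\ g+(1+\dots+c_j^{d-1})f\big),\qquad j\in[0,k-1],$$

then produce $g=Kr$. Each update is a trigonometric polynomial of degree at most $d+1$ in $2^{j+1}(\alpha_1-\alpha_2)$. It is thus a sum of $2d+3$ products of a function of $\alpha_1$ and a function of $\alpha_2$, so it takes one lap of width $O(d)$.

The program has $p=k+2$ laps, so $(p+1)\tau\le8k$, and (9) holds by the choice of $d$. Its width does not depend on $\gamma$. Therefore

$$m^*(\gamma)=\Theta\big(\log(1/\gamma)\big).$$

## 9. Conclusions

On a strongly connected network with at least two nodes, the Jordan form of $A$ alone decides whether an LTI distributed observer can be designed locally for all jointly detectable sensors. The only obstruction is an expansive eigenvalue with more than one miniblock. In that case a shared margin bound suffices, at the price of a growing order. For scalar expansive plants, the shortest tour determines, up to constant factors, the best logarithmic noise gain and the least order among designs of Luenberger type.

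Some quantitative questions remain. The two bounds of Theorem 3 are matched only in the example, and the third strategy is an existence result with no claim of numerical efficiency. The constant 21 has not been optimized. We do not know whether Theorem 5 holds for designs that are not of Luenberger type.

## Appendix

The first lemma uses the principle that a matrix close to the identity has large rank (see Alon, 2009).

**Lemma A.1.** *For $|\lambda|>1$ there is an integer $\Lambda$, depending only on $|\lambda|$, with the following property. Let $\mathcal I\subset\mathbb R$ be finite. For $a,b\in\mathcal I$, let $E_{ab}$ be an $m\times m$ matrix whose first $m_1$ rows depend only on $a$ and whose other rows depend only on $b$. Let $h_a$ be a row vector, and let $\ell_a$ be a column vector supported on the first $m_1$ entries. If $E_{ab}$ is Schur and (8) holds for all $a\ne b$, then $\mathrm{card}(\mathcal I)\le\Lambda^m$.*

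*Proof.* We view functions of $(a,b)$ as matrices indexed by $\mathcal I$. Rank is subadditive, and it is submultiplicative under entrywise products. Put $w=1/\lambda$ and

$$D_{ab}=\det(I-wE_{ab}),\qquad D'_{ab}=\det(I-wE_{ab}+w\ell_ah_a).$$

Laplace expansion along the first $m_1$ rows shows that $D$ and $D'$ have rank at most $2^m$. By (8) and the matrix determinant lemma,

$$(b-a)(D'_{ab}-D_{ab})=D_{ab},\qquad a\ne b.\tag{A.1}$$

Write $1/\det(I-\zeta E_{ab})=\sum_t\sigma_t(a,b)\zeta^t$. The coefficient $\sigma_t$ is the trace of the substitution $z\mapsto E_{ab}z$ on homogeneous polynomials of degree $t$ in $m$ variables (MacMahon's master theorem). Thus

$$\sigma_t=\sum_{|\alpha|=t}[z^\alpha]\prod_{j=1}^m(E_{ab}z)_j^{\alpha_j},$$

where $[z^\alpha]$ extracts a coefficient. Split the product into the factors with $j\le m_1$ and those with $j>m_1$. Then $\sigma_t$ is a sum of functions of rank at most one, indexed by the pairs of multi-indices $(\alpha',\alpha'')$ with $|\alpha'+\alpha''|=t$. For an integer $\kappa\ge1$, the function $S=\sum_{t\le\kappa m}\sigma_tw^t$ therefore satisfies

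$$\operatorname{rank}S\le\binom{(\kappa+2)m}{2m}\le\Big(\frac{e(\kappa+2)}2\Big)^{2m}.$$

Define $R_{ab}=1-(b-a)(D'_{ab}-D_{ab})S_{ab}$. Then $R_{aa}=1$, and

$$\operatorname{rank}R\le1+2^{m+2}\operatorname{rank}S\le\Lambda^m,\qquad\Lambda:=30(\kappa+2)^2.$$

For $a\ne b$, (A.1) gives $R_{ab}=D_{ab}\sum_{t>\kappa m}\sigma_tw^t$. Since $E_{ab}$ is Schur, $|D_{ab}|\le2^m$ and $|\sigma_t|\le\binom{t+m-1}{t}$. Hence

$$|R_{ab}|\le2^m|w|^{\kappa m/2}\sum_{t\ge0}\binom{t+m-1}{t}|w|^{t/2}=\Big(\frac{2|w|^{\kappa/2}}{1-\sqrt{|w|}}\Big)^m.$$

Choose $\kappa$ so large that the last base is less than $1/\Lambda$. A principal submatrix of $R$ of size $\Lambda^m+1$ would then be strictly diagonally dominant, hence nonsingular. This contradicts the rank bound. ∎

**Lemma A.2.** *Let $\nu=n_+\ge1$ and $0<\gamma\le1/2$. There is $p=O(\log^\nu(1/\gamma))$ with the following property. For every integer $d\ge1$, some program with $p$ laps and width $O(p^2d^{\nu^2})$ computes a matrix $K$ such that*

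$$I-KP=\epsilon I,\qquad|\epsilon|\le(2/3)^d,$$

*whenever the margin is at least $\gamma$. The implied constants depend only on $\nu$ and $N$.*

*Proof.* Throughout, $P_i$ is restricted to $X_+$. Let $\Delta=\det P\ge\gamma^\nu$.

*A rough value of $\Delta$.* Node $i$ truncates each entry of $P_i/N$ to $k$ binary digits in $\{0,\pm1\}$. Let $\tilde P$ be the sum of the truncated matrices. The determinant is Lipschitz on bounded sets, so some $k=O(\log(1/\gamma))$ ensures $|\det\tilde P-\Delta|\le\Delta/4$. Expanding fully,

$$\det\tilde P=\sum_{j=1}^R\beta_j2^{-l_j},\qquad R=\nu!\,(Nk)^\nu.$$

The integers $l_1\le\dots\le l_R$ do not depend on the sensors. Each $\beta_j\in\{0,\pm1\}$ is a fixed sign times a product of $\nu$ digits, each known to one node.

Set $S_1=\beta_12^{-l_1}$ and

$$S_{j+1}=\begin{cases}S_j+\beta_{j+1}2^{-l_{j+1}},&|S_j|<4R\,2^{-l_j},\\ S_j,&\text{otherwise}.\end{cases}$$

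The thresholds do not increase, so a sum that has stopped remains stopped. The omitted terms then total at most $R2^{-l_j}\le|S_j|/4$ in modulus. With $\hat\Delta=S_R$, both $\det\tilde P/\hat\Delta$ and $\det\tilde P/\Delta$ lie in $[3/4,5/4]$. Thus

$$|1-\Delta/\hat\Delta|\le2/3.$$

A sum $S_j$ below its threshold is a multiple of $2^{-l_j}$, so it has fewer than $8R$ possible values. Every sum is either $S_1$ or such a value plus one term. All sums therefore lie in a fixed set $\Sigma$ of at most $24R^2$ elements.

Consider a finite automaton that travels along the tour and stores the current sum and a partial product of digits. Its state space is $\Sigma\times\{0,\pm1\}$. It processes one term per lap and finds $\hat\Delta$ in $R$ laps. Each transition depends only on the step and on the digits of the visited node. Encode the automaton state $a$, together with the input vector $r$, as $\mathbf e_a\otimes r$. Each transition then becomes multiplication by a locally known matrix.

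*Refinement.* Define

$$K=\hat\Delta^{-1}\operatorname{adj}P\ \sum_{j=0}^{d-1}(1-\Delta/\hat\Delta)^j,$$

so that $I-KP=(1-\Delta/\hat\Delta)^dI$. For each nonzero $\hat\Delta\in\Sigma$, the matrix $K$ is a fixed polynomial of degree at most $\nu d$ in the entries of $P$.

Let $\mathbf m(X)$ list the monomials of degree at most $\nu d$ in the entries of a $\nu\times\nu$ matrix $X$. There are at most $(\nu d+1)^{\nu^2}$ of them. The vector $\mathbf m(X+P_i/N)$ is a linear function of $\mathbf m(X)$, with coefficients known to node $i$. One more lap therefore transforms $\mathbf e_a\otimes r\otimes\mathbf m(0)$ into $\mathbf e_a\otimes r\otimes\mathbf m(P)$. A fixed linear map, absorbed into the last matrix, returns $Kr$. The program has $p=R+1$ laps and the stated width. ∎

Part (i) of the last lemma is a power-sum bound of the kind obtained by Buchholtz (1967). We include a short proof.

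**Lemma A.3.** *Let an $m\times m$ matrix $E$ have an eigenvalue $\lambda$ with $|\lambda|>1$.*

*(i) If $|\operatorname{tr}E^t|\le3^tm$ for $t\in[1,m]$, then $|\lambda|<21$.*

*(ii) If $|\operatorname{tr}E^t|\le2^mm$ for $t\in[1,\tau-1]$, then $\tau/m$ is bounded by a constant depending only on $|\lambda|$.*

*Proof.* (i) Let $D(w)=\det(I-wE)=\exp\big(-\sum_t\operatorname{tr}(E^t)w^t/t\big)$. Up to degree $m$, the coefficients of $D$ and of $1/D$ are bounded in modulus by those of $(1-3w)^{-m}$. Let $S$ be the truncation of $1/D$ at degree $m$. Then

$$D(w)S(w)=1+\sum_{t>m}b_tw^t,\qquad|b_t|\le\binom{2m+t-1}{t}3^t.$$

The left side vanishes at $w=1/\lambda$. If $|\lambda|\ge21$, this gives the contradiction

$$1\le\sum_{t>m}\binom{2m+t-1}{t}7^{-t}\le\Big(\frac37\Big)^{m+1}\Big(1-\frac13\Big)^{-2m}=\frac37\Big(\frac{27}{28}\Big)^m.$$

(ii) We may assume $\tau>m$. Turán's second main theorem (Montgomery, 1994, Chapter 5) states that, for complex numbers with $\max_j|z_j|=1$ and an integer $t_0\ge0$,

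$$\max_{t_0<t\le t_0+m}\Big|\sum_{j=1}^mz_j^t\Big|\ge2\Big(\frac m{8e(t_0+m)}\Big)^m.$$

Apply it to the eigenvalues of $E/\rho(E)$ with $t_0=\tau-m-1$. Since $2^mm\le4^m$, we obtain $|\lambda|^{\tau/m-1}\le32e\,\tau/m$, which bounds $\tau/m$. ∎
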